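\documentclass{amsart}
\usepackage{geometry}
\usepackage{amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\dR}{d_{\texttt{RID}}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title[How many orientations does a patch need?]{How Many Orientations Does a Patch Need: An Exact Threshold for Rotationally Invariant Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rotating each patch to a dominant orientation, as in the scale-invariant feature transform (SIFT), is a standard substitute for computing the rotationally invariant distance (RID). We ask how many orientations a patch must carry for the substitute to stay within a constant factor of the RID on all pairs of patches. The factor may depend on the patch space. Suppose that a stored patch carries $k_1$ orientations and a query carries $k_2$. For a linear patch space with $m$ angular modes whose multiplicities do not increase with the frequency, we prove that this is possible if and only if $k_1k_2\geq m$. For polynomial patches of degree less than $q$, the least number of orientations per patch is therefore $\lceil q/2\rceil$. For the same patches, when $k_1k_2$ is below a small constant times $q^2$, no orientation detector beats two fixed lists of angles by more than a constant factor in its worst error on nearly identical patches. For any compact group acting orthogonally on a finite-dimensional space, it suffices that $k_1k_2$ be at least the dimension of the orbit space, and this general bound is sharp.
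\end{abstract}

\maketitle

\section{Introduction}

Nonlocal image denoising depends on finding similar patches. A rotation fixes the central pixel, so it is natural to compare patches up to rotation. Lin, Minasian, Qi and Wu \cite{LMQW} modeled the patch space as a principal $SO(2)$ bundle and built the vector nonlocal Euclidean median on the associated rotationally invariant distance (RID). The RID is expensive, and Euclidean search structures do not apply to it directly. They therefore screen candidates with a ``SIFT distance'', which turns both patches to their SIFT orientations \cite{Lowe} and then takes the Euclidean distance. They study the stability of the orientation under a margin assumption on the orientation histogram, and they remark that two or more orientations may be allowed.

The SIFT distance is never smaller than the RID, so it creates no false neighbors. It can lose true ones, and with a single orientation this is unavoidable. Zhao and Singer \cite{ZS} discuss the hairy ball obstruction to a global alignment of images. Dym, Lawrence and Siegel \cite{DLS} prove that planar point clouds admit no continuous canonicalization under $SO(2)$, and no finite unweighted frame that preserves continuity. They also construct continuous weighted frames with $m$ elements for clouds of $m$ points. In practice one keeps a few orientations per patch \cite{Lowe,GTH}. Another approach embeds the orbit space in a Euclidean space by a bilipschitz map \cite{CIM,BDMQV}, which replaces the patches by invariant features.

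These results do not say whether extra orientations repair the SIFT distance, or how many are needed. Matching asks for less than continuity. The list of orientations may jump, provided that the lists of any two close patches nearly share an entry. To our knowledge, the size of such lists has not been determined before.

In this paper we determine it. Let a stored patch carry $k_1$ orientations and a query carry $k_2$, and let the patch space have $m$ angular modes. Under a balance condition, which holds for the Zernike and Fourier--Bessel bases, the SIFT distance can be made equivalent to the RID exactly when
\[
k_1k_2\geq m
\]
(Theorem \ref{thm:main}). The lower bound applies to arbitrary rules, with no regularity assumption. With $k_1=k_2$ we need only $\lceil\sqrt m\rceil$ orientations, in contrast with the $m$ elements of the frames in \cite{DLS}. For example, polynomial patches of degree at most $12$ are determined by the $13\times13$ grid used in \cite{LMQW} and have $m=42$. Six stored and seven queried orientations suffice for them, while six and six do not.

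We then look below the threshold, for polynomial patches of degree less than $q$. When $k_1k_2$ is at most a small constant times $q^2$, the best worst-case error on nearly identical unit patches has order $\min\{1,q/(k_1k_2)\}$. This order is attained by a rule that never looks at the patch (Theorem \ref{thm:below}). Finally, \cite{LMQW} suggests replacing $SO(2)$ by other groups. For every compact group $G\subset O(V)$ we show that $k_1k_2\geq\dim(V/G)$ suffices, and that some groups need this many (Theorem \ref{thm:group}). All statements concern the worst case over the whole space, and the equivalence constants depend on the space.

Several ingredients have precedents. Combining Borsuk--Ulam theorems with Carath\'eodory's theorem and trigonometric moments is a method used in \cite{ABF}. Making one party choose a block and the other a transversal is the idea of grid quorum systems \cite{CAA}. Induction over slices is used for bilipschitz embeddings in \cite{BDMQV}, and semialgebraic dimension counts are used for separating invariants in \cite{DG}.

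Section \ref{sec:model} sets up the model, and Section \ref{sec:alg} gives the orientation algorithm. Section \ref{sec:theory} contains the theorems and their proofs. Section \ref{sec:disc} discusses the limitations.

\begin{table}[htbp]
\caption{Notation}
\begin{tabular}{rl}
\toprule
$\TT=\RR/\ZZ$, $|\theta|$ & angles in turns, and the distance from $\theta$ to $0$\\
$e(\theta)$ & $\exp(2\pi i\theta)$\\
$w^{[n]}$ & $|w|(w/|w|)^n$ for $w\in\CC$, with $0^{[n]}=0$\\
$m$, $L$ & number of angular modes, and the largest frequency\\
$C_1(p)$, $C_2(p)$ & stored and queried rotated copies of $p$\\
$d_\Theta$, $J(\Theta)$ & SIFT distance and jump of the scheme $\Theta$\\
$f_+$, $f_-$ & $\max\{f,0\}$ and $\max\{-f,0\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Mathematical Model}\label{sec:model}

\subsection{Patch spaces}

A \emph{patch space} is a finite-dimensional Euclidean space $V$ with a nontrivial orthogonal action of $\TT\cong SO(2)$. In suitable orthonormal coordinates,
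\[
V=V_0\oplus\CC^m,\qquad \theta.p=\big(p_0,\ e(n_1\theta)p_1,\ \ldots,\ e(n_m\theta)p_m\big),
\]
with integers $1\leq n_j\leq L$. We call the $m$ complex coordinates \emph{modes} and the $n_j$ their \emph{frequencies}. The RID is $\dR(p,p')=\min_\theta\|p-\theta.p'\|$.

\begin{defn}
Let $m_n$ be the number of modes whose frequency is divisible by $n$. The space $V$ is \emph{balanced} if $nm_n\leq m$ for every $n\geq1$.
\end{defn}

Let $\mu_n$ be the number of modes of frequency $n$. If $\mu_1\geq\mu_2\geq\cdots$, then $V$ is balanced, because
\[
nm_n=\sum_{t\geq1}n\mu_{tn}\leq\sum_{t\geq1}\big(\mu_{(t-1)n+1}+\cdots+\mu_{tn}\big)=m.
\]
This covers Fourier--Bessel expansions on a disk cut off at a given eigenvalue, trigonometric polynomials of a given degree on a ring, and ordered clouds of $m$ points in the plane.

Our main example is the space $\mathcal P_q$, $q\geq2$, of real polynomials of total degree less than $q$ on a disk, with the $L^2$ norm. Such a patch is determined by its values on a $q\times q$ grid, so discrete rotation is exact, as assumed in \cite{LMQW}. The Zernike basis gives
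\[
\mu_n=\lceil (q-n)/2\rceil\quad(1\leq n<q),\qquad m=\lfloor q^2/4\rfloor .
\]
In particular $\mathcal P_q$ is balanced.

\subsection{Orientation schemes}

\begin{defn}
A \emph{scheme of type $(k_1,k_2)$} is a pair $\Theta=(\Theta_1,\Theta_2)$ of maps, where $\Theta_i$ assigns to each $p\in V$ a nonempty set of at most $k_i$ angles. Put $C_i(p)=\{(-\theta).p:\theta\in\Theta_i(p)\}$. The \emph{SIFT distance} of the scheme is
\[
d_\Theta(p,p')=\dist\big(C_1(p),C_2(p')\big)\geq\dR(p,p').
\]
The \emph{distortion} is the least $D\in[1,\infty]$ such that $d_\Theta\leq D\,\dR$ on $V\times V$. The \emph{jump} is
\[
J(\Theta)=\lim_{\eta\downarrow0}\ \sup\big\{d_\Theta(p,p'):\ \|p\|=\|p'\|=1,\ \dR(p,p')\leq\eta\big\}.
\]
\end{defn}

The maps $\Theta_i$ need not be measurable or equivariant. The distance in \cite{LMQW} is the case $k_1=k_2=1$, $\Theta_1=\Theta_2$. Finite distortion implies $J(\Theta)=0$.

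A scheme of distortion $D$ reduces RID search to Euclidean search. We store $C_1(p)$ for every patch $p$ in the database and submit each element of $C_2(p')$ as a query. If the Euclidean search is $\lambda$-approximate, the best answer is a $\lambda D$-approximate RID neighbor of $p'$, and it comes with an aligning rotation. Thus $k_1$ measures storage and $k_2$ counts queries.

\section{Lobe Orientation Algorithm}\label{sec:alg}

SIFT takes the highest peaks of an orientation histogram. We also use a histogram, but we change both the angle attached to a peak and the choice of peaks.

\begin{defn}
A \emph{histogram of degree $M$} assigns to each unit vector $x\in\CC^m$ a real trigonometric polynomial $f_x$ of degree at most $M$ such that, for some constant $\Lambda$,
\[
\int_\TT f_x=0,\qquad\int_\TT|f_x|=2,\qquad f_{\alpha.x}=f_x(\cdot-\alpha),\qquad\|f_x-f_{x'}\|_{L^1}\leq\Lambda\|x-x'\|.
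\]
\end{defn}

Let $f$ be a real trigonometric polynomial of degree at most $M$ with $\int f_+=\int f_-=1$. A \emph{lobe} of $f$ is a component of $\{f>0\}$, and its \emph{area} is the integral of $f$ over it. Each lobe contains a zero of $f'$, and so does each component of $\{f\leq0\}$. Hence there are at most $M$ lobes.

Let $H_f:\RR\to\RR$ be the primitive of $f_-$ for which the periodic function $H_f(\theta)-\theta$ has mean zero. Modulo $1$, it is constant on each lobe, and we call this constant the \emph{orientation} of the lobe. We have
\begin{equation}\label{eq:H}
H_{f(\cdot-\alpha)}(\theta)=H_f(\theta-\alpha)+\alpha,\qquad\|H_f-H_g\|_\infty\leq\|f-g\|_{L^1}.
\end{equation}
The identity follows from the normalization. The inequality holds because $H_f-H_g$ is periodic, has mean zero, and has derivative $f_--g_-$.

We also use the area coordinate $A_f(\theta)=\int_0^\theta f_+\pmod 1$. It maps the lobes onto disjoint open arcs that cover $\TT$ except for at most $M$ \emph{cut points}. The algorithm below assumes $k_1k_2\geq M$. Ties are broken arbitrarily.

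\begin{algorithm}[h]
\begin{algorithmic}
\STATE \textbf{Input:} A patch $p=(p_0,\rho x)$ with $\rho\geq0$ and $\|x\|=1$, and a histogram of degree $M\leq k_1k_2$.
\STATE \textbf{Output:} The sets $\Theta_1(p)$ and $\Theta_2(p)$.
\STATE [Step 1] If $\rho=0$, return $\{0\}$ for both sets. Otherwise put $f=f_x$.
\STATE [Step 2] Choose $u$ so that no cut point lies in any of the arcs
\[
U_i=\Big(u+\frac{i}{k_1},\ u+\frac{i}{k_1}+\frac1{k_1M}\Big),\qquad0\leq i<k_1.
\]
Select the lobes whose images under $A_f$ contain some $U_i$. Return their orientations as $\Theta_1(p)$.
\STATE [Step 3] Select $k_2$ cyclically consecutive lobes of largest total area, or all lobes if there are fewer. Return their orientations as $\Theta_2(p)$.
\end{algorithmic}
\caption{Lobe orientations.}\label{alg}
\end{algorithm}

Step 2 is possible because at most $M$ points on the circle $\RR/k_1^{-1}\ZZ$ leave a free open arc of length $1/(k_1M)$. By averaging, the lobes selected in Step 3 have total area at least $\min\{1,k_2/M\}\geq1/k_1$.

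\section{Theoretical Analysis}\label{sec:theory}

We first analyze the algorithm and then prove the matching lower bound. The last two subsections treat schemes below the threshold and other groups.

\subsection{Stability of the lobe orientations}

\begin{lem}\label{lem:meet}
Let $f,g$ be real trigonometric polynomials of degree at most $M$, with mean zero and $L^1$ norm $2$. Select lobes of $f$ as in Step 2. Select any cyclically consecutive lobes of $g$ with total area at least $1/k_1$. Then some selected lobe of $f$ and some selected lobe of $g$ have orientations within $k_1M\|f-g\|_{L^1}$ of each other.
\end{lem}

\begin{proof}
Put $\varepsilon=\|f-g\|_{L^1}$. Any two angles are within $1/2$ of each other, so we may assume $\varepsilon<1/(2k_1M)$. Let $E$ be the union of the selected lobes of $f$. Let $I$ be an arc that contains the selected lobes of $g$ and meets no other lobe of $g$. Then $\int_If_+\geq1/k_1-\varepsilon$.

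The map $A_f$ sends the measure $f_+\,d\theta$ on $I$ to Lebesgue measure on an arc of length $\int_If_+$. Every arc of length $1/k_1$ meets $\bigcup_iU_i$ in measure exactly $1/(k_1M)$. Therefore $\int_{I\cap E}f\geq1/(k_1M)-\varepsilon$, and
\[
\int_{I\cap E}g\geq\frac1{k_1M}-2\varepsilon>0.
\]
So $g(\theta)>0$ for some $\theta\in I\cap E$. This point lies in a selected lobe of $f$ and in a selected lobe of $g$. Their orientations are $H_f(\theta)$ and $H_g(\theta)$, which differ by at most $\varepsilon$ by \eqref{eq:H}.
\end{proof}

\begin{prop}\label{prop:upper}
Given a histogram of degree $M\leq k_1k_2$ with constant $\Lambda$, Algorithm \ref{alg} has distortion at most $1+2\pi Lk_1M\Lambda$.
\end{prop}

\begin{proof}
Let $x,x'\in\CC^m$ be unit vectors, and choose $\alpha$ with $\delta:=\dR(x,x')=\|x-\alpha.x'\|$. Apply Lemma \ref{lem:meet} to $f=f_x$ and $g=f_{x'}(\cdot-\alpha)$, selecting for $g$ the translates of the lobes chosen for $x'$ in Step 3. By \eqref{eq:H}, their orientations form the set $\Theta_2(x')+\alpha$. We obtain $\theta\in\Theta_1(x)$ and $\theta'\in\Theta_2(x')$ with $|\theta-\theta'-\alpha|\leq k_1M\Lambda\delta$. Hence
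\[
d_\Theta(x,x')\leq\|x-(\theta-\theta').x'\|\leq\delta+2\pi Lk_1M\Lambda\delta.
\]
The bound extends to $p=(p_0,\rho x)$ and $p'=(p_0',\rho'x')$ through the identity
\begin{equation}\label{eq:cone}
\|\theta.p-\theta'.p'\|^2=\|p_0-p_0'\|^2+(\rho-\rho')^2+\rho\rho'\|\theta.x-\theta'.x'\|^2.
\end{equation}
\end{proof}

It remains to find a histogram of low degree. This is the only place where balance is used.

\begin{lem}\label{lem:hist}
A balanced patch space has a histogram of degree $m$.
\end{lem}

\begin{proof}
Say that a function $F$ has \emph{weight} $r$ if $F(\alpha.x)=e(r\alpha)F(x)$. For a nonempty set $T\subset\{1,\ldots,m\}$, let $n_T=\gcd\{n_j:j\in T\}$. If $n_T$ divides $r$, then by B\'ezout's identity some monomial $u_{T,r}$ in the variables $x_j,\overline{x_j}$, $j\in T$, has weight $r$. For $1\leq r\leq m$ put
\[
F_r=\sum_{T:\ n_T\mid r}a_{T,r}\,u_{T,r},\qquad a_{T,r}\in\CC.
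\]
We claim that $F_1,\ldots,F_m$ have no common zero on the unit sphere, for almost every coefficient vector $a$.

Let $S_T$ be the manifold of unit vectors with support exactly $T$. It has dimension $2|T|-1$. Write $n=n_T$. Balance gives $|T|\leq m_n\leq\lfloor m/n\rfloor$. On $S_T$ the monomials $u_{T,r}$ do not vanish, so the map
\[
(x,a)\longmapsto\big(F_r(x)\big)_{n\mid r}\in\CC^{\lfloor m/n\rfloor}
\]
is a submersion. Its zero set has codimension $2\lfloor m/n\rfloor>\dim S_T$, so it projects to a null set of coefficient vectors. There are finitely many $T$, and the claim follows.

Fix such an $a$. Let $\tilde f_x(\theta)=\operatorname{Re}\sum_rF_r(x)e(-r\theta)$ and $f_x=2\tilde f_x/\|\tilde f_x\|_{L^1}$. The map $x\mapsto\tilde f_x$ is polynomial and has no zero on the compact unit sphere, so $x\mapsto f_x$ is Lipschitz. The other properties are immediate.
\end{proof}

A few more orientations give a histogram in closed form, with an explicit bound.

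\begin{cor}\label{cor:explicit}
On $\mathcal P_q$ there is an explicit scheme with $k_1=k_2=O(q\sqrt{\log q})$ and distortion $O(q^6\log^{5/2}q)$.
\end{cor}

\begin{proof}
If $j$ is the $t$-th mode of its frequency, let $\ell_j$ be the $t$-th prime larger than $q$. Since $t\leq q/2$, Chebyshev's estimate gives $\ell:=\max\ell_j=O(q\log q)$. The integers $n_j\ell_j$ are distinct and at most $M:=q\ell$. Take
\[
\tilde f_x(\theta)=\operatorname{Re}\sum_jx_j^{[\ell_j]}\,e(-n_j\ell_j\theta)
\]
and normalize as above. We have $\|\tilde f_x\|_{L^2}^2=1/2$ and $\|\tilde f_x\|_\infty\leq\sqrt m$, so $\|\tilde f_x\|_{L^1}\geq1/(2\sqrt m)$. Since $w\mapsto w^{[n]}$ is $n$-Lipschitz, we get $\Lambda=O(\ell\sqrt m)$. Apply Proposition \ref{prop:upper} with $k_1=k_2=\lceil\sqrt M\rceil$.
\end{proof}

\subsection{The number of orientations}

We use Dold's theorem \cite{Dold} in the form of \cite[Theorem 6.2.6]{Mat}. \emph{For a nontrivial finite group, there is no continuous equivariant map from an $n$-connected space to a finite free simplicial complex of dimension at most $n$.}

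The next lemma finds a patch near which the stored orientations are spread around the circle. Let $\Sigma$ be the unit sphere of $\CC^s$, where $s\geq2$. A \emph{test map} is a continuous map $\Psi$ from $\Sigma$ to the unit sphere of $V$ with $\Psi(e(\theta)z)=\theta.\Psi(z)$.

\begin{lem}\label{lem:spread}
Let $\Theta$ be a scheme of type $(k_1,k_2)$, let $\Psi$ be a test map, and let $N\geq1$ be an integer. There are a patch $x\in\Psi(\Sigma)$, finitely many tuples $\alpha^a\in\TT^{k_1}$, and weights $\lambda_a\geq0$ with sum $1$, with the following properties.
\begin{enumerate}
\item Each set $X_a=\{\alpha^a_b.x:1\leq b\leq k_1\}$ satisfies $\dist(X_a,C_2(x))\leq J(\Theta)$. If $\Theta_1=\Theta_2$, then also $\dist(X_a,X_{a'})\leq J(\Theta)$ for all $a,a'$.
\item For every $t_0\in\TT$, the measure $\nu=\sum_a\lambda_a\sum_b\delta_{N\alpha_b^a}$ satisfies
\[
\nu(\{t_0\})\leq\frac{k_1}s,\qquad\nu\Big(\Big\{t:|t-t_0|\leq\frac1{4s}\Big\}\Big)<\frac{2k_1}s.
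\]
\end{enumerate}
\end{lem}

\begin{proof}
For $y\in\Sigma$, list $\Theta_1(\Psi(y))$ as $\theta_1,\ldots,\theta_{k_1}$, repeating entries if needed, and put $y_b=e(-\theta_b)y$. Then $C_1(\Psi(y))=\{\Psi(y_b)\}_b$. Fix $\eta>0$ and a finite $\eta$-net $Y\subset\Sigma$. The functions
\begin{equation}\label{eq:w}
w_y(z)=\Big(2\eta-\min_\theta\|z-e(\theta)y\|\Big)_+,\qquad y\in Y,
\end{equation}
are continuous and invariant, and their sum is positive. With the Hermitian product linear in its first argument, define
\[
F_r(z)=\sum_{y\in Y}w_y(z)\sum_{b=1}^{k_1}\langle z,y_b\rangle^{rN},\qquad1\leq r<s.
\]
Then $F_r(e(\theta)z)=e(rN\theta)F_r(z)$. If $F=(F_1,\ldots,F_{s-1})$ had no zero, $F/\|F\|$ would be an equivariant map $S^{2s-1}\to S^{2s-3}$. A subgroup of $\TT$ of prime order larger than $sN$ acts freely on both spheres, so this contradicts Dold's theorem.

Let $z$ be a zero of $F$. By Carath\'eodory's theorem in $\CC^{s-1}$, there are points $y^1,\ldots,y^{2s-1}\in Y$ within $2\eta$ of the orbit of $z$, and convex weights $\lambda_a$, such that
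\[
\sum_a\lambda_a\sum_b\langle z,y^a_b\rangle^{rN}=0,\qquad1\leq r<s.
\]
Let $\eta\to0$ along a sequence on which $z$, the $\lambda_a$ and the $y_b^a$ all converge. If $z\to z_*$, then $y_b^a\to e(\alpha_b^a)z_*$ for some angles $\alpha^a_b$. Put $x=\Psi(z_*)$. For each $a$, the unit patches $\Psi(y^a)$ tend to $x$ in the RID, and their stored copies tend to $X_a$. This proves (1).

In the limit, the displayed equations say that $\hat\nu(r)=0$ for $0<|r|<s$. The Fej\'er kernel
\[
\Phi(t)=\sum_{|r|<s}\Big(1-\frac{|r|}s\Big)e(rt)=\frac{\sin^2\pi st}{s\sin^2\pi t}
\]
therefore satisfies $\int\Phi(t-t_0)\,d\nu(t)=k_1$. It is nonnegative, equals $s$ at $0$, and is at least $8s/\pi^2>s/2$ when $|t|\leq1/(4s)$. This proves (2).
\end{proof}

When the same rule is used on both sides, we also need a known bound on fractional matchings, due to Lov\'asz; see \cite{Fur}. We include its short proof.

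\begin{lem}\label{lem:lovasz}
Let $E_a$ be finitely many nonempty, pairwise intersecting sets of size at most $k$, with convex weights $\lambda_a$. Then some point $t$ satisfies $\sum_{a:\,t\in E_a}\lambda_a\geq k/(k^2-k+1)$.
\end{lem}

\begin{proof}
Maximize $\tau=\sum y_a$ over $y_a\geq0$, subject to every load $\sum_{a:\,t\in E_a}y_a$ being at most $1$. It is enough to show $\tau\leq k-1+1/k$. At an optimal vertex, the number of positive $y_a$ is at most the number of points of load $1$, which is at most $k\tau$. So some $y_a\geq1/k$. Summing the loads over $E_a$ gives $|E_a|\geq\tau+(|E_a|-1)/k$, and the bound follows from $|E_a|\leq k$.
\end{proof}

\begin{thm}\label{thm:main}
Let $V$ be a balanced patch space with $m$ modes. The following are equivalent.
\begin{enumerate}
\item[(a)] Some scheme of type $(k_1,k_2)$ has finite distortion.
\item[(b)] Some scheme of type $(k_1,k_2)$ has zero jump.
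\item[(c)] $k_1k_2\geq m$.
\end{enumerate}
Among schemes of type $(k,k)$ with $\Theta_1=\Theta_2$, zero jump requires $k^2-k+1\geq m$, and finite distortion is attainable with $k=2\lceil\sqrt m\rceil$. Both lower bounds hold without the balance assumption.
\end{thm}

\begin{rmk}
On $\mathcal P_q$, the least $k$ for which type $(k,k)$ allows finite distortion is $\lceil q/2\rceil$. For even $q\geq4$, this value can be attained only by using different rules for storage and for queries.
\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:upper} and Lemma \ref{lem:hist} show that (c) implies (a), and (a) implies (b). Replacing both maps by $\Theta_1\cup\Theta_2$ does not increase $d_\Theta$, which gives the bound $2\lceil\sqrt m\rceil$.

Now let $V$ be any patch space with $m\geq2$, the case $m=1$ being trivial, and suppose $J(\Theta)=0$. Apply Lemma \ref{lem:spread} with
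\[
s=m,\qquad\Psi(z)=\big(0,z_1^{[n_1]},\ldots,z_m^{[n_m]}\big),\qquad N=\operatorname{lcm}(n_1,\ldots,n_m).
\]
Some mode of $x$ is nonzero, so $\alpha.x=\beta.x$ implies $N\alpha=N\beta$. By (1), each set $E_a=\{N\alpha_b^a\}_b$ meets $B=\{-N\theta:\theta\in\Theta_2(x)\}$. Hence $\nu(B)\geq1$. By (2), $\nu(B)\leq k_2k_1/m$, which proves (c).

If $\Theta_1=\Theta_2$, then (1) also shows that the sets $E_a$ intersect pairwise. By Lemma \ref{lem:lovasz}, $\nu$ has an atom of mass at least $k/(k^2-k+1)$. By (2), this mass is at most $k/m$.
\end{proof}

\subsection{Below the threshold}

A positive jump could still be too small to matter. To bound it from below, we need test patches that are far from all of their nontrivial rotations.

\begin{lem}\label{lem:test}
There is an absolute constant $c_0>0$ such that, whenever $2\leq s\leq c_0q^2$, some test map $\Psi:\Sigma\to\mathcal P_q$ satisfies
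\[
\|\theta.x-x\|\geq c_0\min\{1,q|\theta|\}\qquad\text{for all }x\in\Psi(\Sigma),\ \theta\in\TT.
\]
\end{lem}

\begin{proof}
By taking $c_0$ small, we may assume $q\geq4$. Put $h=\lfloor q/2\rfloor$ and $v=\min\{1,h|\theta|\}$. We claim that the average of $|e(n\theta)-1|^2$ over $1\leq n\leq h$ is at least a constant times $v^2$. If $h|\theta|\leq1$, use $|e(n\theta)-1|\geq4n|\theta|$ for $n\leq h/2$. If $h|\theta|>1$, then $|\sum_{n\leq h}e(n\theta)|\leq1/(2|\theta|)\leq h/2$, so the average is at least $1$.

Each term is at most $4\pi^2v^2$, so a fixed proportion of the terms are at least a constant times $v^2$. Every frequency $n\leq h$ has multiplicity at least $q/4$. Thus there is an absolute $\beta\in(0,1)$ such that, for every $\theta$,
\begin{equation}\label{eq:many}
|e(n_j\theta)-1|\geq\beta\min\{1,q|\theta|\}\quad\text{for at least $\beta m$ modes }j.
\end{equation}

Next we spread mass over the modes by a standard net argument. Let $B$ be an $m\times s$ matrix of independent standard complex Gaussians, with $s\leq m$. With probability at least $3/4$, its operator norm is at most $C_0\sqrt m$, where $C_0\geq1$ is absolute \cite[Section 4.4]{Ver}. For a fixed unit vector $z$, the probability that at least $\beta m/4$ coordinates of $Bz$ have modulus below $2\tau$ is at most $2^m(4\tau^2)^{\beta m/4}$. Fix an absolute $\tau\in(0,1/2)$ that makes this at most $\exp(-3m)$.

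Put $\rho=\tau\sqrt\beta/(2C_0)$. The sphere $\Sigma$ has a $\rho$-net with at most $(3/\rho)^{2s}\leq\exp(m)$ points, if $c_0$ is small. So there is a matrix $B$ that satisfies the norm bound and has fewer than $\beta m/4$ small coordinates at each point of the net. Moving $z$ by at most $\rho$ changes at most $C_0^2m\rho^2/\tau^2=\beta m/4$ coordinates of $Bz$ by more than $\tau$. Hence, for every $z\in\Sigma$, all but $\beta m/2$ coordinates of $Bz$ have modulus at least $\tau$.

Let $y=Bz/\|Bz\|$ and $\Psi(z)=(0,y_1^{[n_1]},\ldots,y_m^{[n_m]})$. This is a test map. At least $\beta m/2$ of the modes in \eqref{eq:many} have $|y_j|\geq\tau/(C_0\sqrt m)$. Summing $|y_j|^2|e(n_j\theta)-1|^2$ over these modes proves the lemma.
\end{proof}

\begin{thm}\label{thm:below}
There is an absolute constant $c>0$ with the following property. If $K=k_1k_2\leq cq^2$, then every scheme of type $(k_1,k_2)$ on $\mathcal P_q$ has
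\[
J(\Theta)\geq c\min\{1,q/K\}.
\]
The constant lists $\Theta_1=\{i/k_1:0\leq i<k_1\}$ and $\Theta_2=\{j/K:0\leq j<k_2\}$ have $J(\Theta)\leq\pi\min\{1,q/K\}$.
\end{thm}

\begin{rmk}
A scheme on $L^2$ of a disk restricts to every $\mathcal P_q$. So on that space any scheme with a bounded number of orientations has jump at least $c$, however large the bound is. In particular, a SIFT distance with one or two orientations can separate patches that are arbitrarily close in the RID, whichever detector is used.
\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:below}]
Apply Lemma \ref{lem:spread} with $s=2K$, $N=1$, and the test map of Lemma \ref{lem:test}. By (2), the set of angles within $1/(8K)$ of $-\Theta_2(x)$ has $\nu$-measure less than $k_2\cdot2k_1/s=1$. Some tuple $\alpha^a$ therefore avoids this set. By (1),
\[
J(\Theta)\geq\min_{|\theta|\geq1/(8K)}\|\theta.x-x\|\geq c_0\min\{1,q/(8K)\}.
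\]

For the constant lists, the differences $\theta-\theta'$ run through all multiples of $1/K$. One of them is within $1/(2K)$ of the optimal rotation. On unit patches this gives $d_\Theta\leq\dR+\pi q/K$, and $d_\Theta\leq2$ always holds.
\end{proof}

\subsection{Other groups}

Let $V\neq0$ be a finite-dimensional Euclidean space and $G\subset O(V)$ a compact group. Examples include $SO(3)$ acting on volumetric patches, and $O(2)$ acting on planar ones. Write
\[
d_G(p,p')=\min_{g\in G}\|p-gp'\|,\qquad d=\dim(V/G)=\dim V-\max_p\dim Gp.
\]
A scheme of type $(k_1,k_2)$ now assigns nonempty sets $C_i(p)\subset Gp$ of size at most $k_i$, and distortion is measured against $d_G$.

A \emph{normalization} is a $G$-invariant map $c:V\to V$ with $c(p)\in Gp$. We call it \emph{$D$-stable at $p$} if $\|c(p')-c(p)\|\leq D\,d_G(p,p')$ for all $p'\in V$. Every normalization is $1$-stable at $0$.

We use standard facts about semialgebraic sets \cite{BCR}. First-order definable sets are semialgebraic, semialgebraic maps do not increase dimension, and taking closures preserves dimension. We also use that compact linear groups are real algebraic, and that finitely many invariant polynomials separate their orbits.

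\begin{lem}\label{lem:family}
There are an integer $R$, a semialgebraic map $F:V\to[0,1]^R$ that is invariant under $G$ and under positive scaling, and normalizations $c_t$ for $t\in(0,1)^R$, with the following property. For every $\gamma>0$ there is a $D$ such that $c_t$ is $D$-stable at $p$ whenever $|F_a(p)-t_a|\geq\gamma$ for all $1\leq a\leq R$.
\end{lem}

\begin{proof}
We use induction on $\dim V$, starting from the zero space with $R=0$. It suffices to work on the unit sphere $S$. Indeed, we can extend by $c_t(\rho x)=\rho c_t(x)$, $F(\rho x)=F(x)$ and $F(0)=0$. The identity $\|\rho x-\rho'x'\|^2=(\rho-\rho')^2+\rho\rho'\|x-x'\|^2$ then carries $D$-stability from $S$ to $V$ when $D\geq1$.

Fix $v\in S$ with stabilizer $H$. Let $W$ be the orthogonal complement of $\RR v+T_v(Gv)$. It is $H$-invariant and has smaller dimension than $V$. Choose $r\in(0,1/2)$ so that the nearest point projection $\Pi$ onto $Gv$ is smooth near the closed $r$-neighborhood of $Gv$.

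For $x\in S$ with $d_G(x,v)\leq r$, the points of $Gx$ that $\Pi$ sends to $v$ form one $H$-orbit. They have the form
\[
\sigma(w)=\sqrt{1-\|w\|^2}\,v+w,\qquad w\in W,\quad\|w\|\leq r.
\]
This defines $w(x)$ up to the action of $H$. The map $\sigma$ is $H$-equivariant and $2$-Lipschitz on this ball. For two such points $x,x'$ we have
\begin{equation}\label{eq:slice}
d_H\big(w(x),w(x')\big)\leq C\,d_G(x,x'),
\end{equation}
where $C$ depends only on $v$ and $r$. To see this, choose representatives with $\Pi(x)=v$ and $\|x-x'\|=d_G(x,x')=\delta$. Then $\|\Pi(x')-v\|=O(\delta)$. The orbit map $G\to Gv$ is a submersion, so there is $g\in G$ with $g\Pi(x')=v$ and $\|g-\mathrm{Id}\|=O(\delta)$. Thus $\Pi(gx')=v$ and $\|gx'-x\|=O(\delta)$. Projecting to $W$ gives \eqref{eq:slice}.

By compactness, choose finitely many $v_j$ such that the sets $\{d_G(\cdot,v_j)\leq r_j/3\}$ cover $S$. Let $\varphi_j(x)$ be the number $3d_G(x,v_j)/r_j-1$, truncated to $[0,1]$. Induction gives $F^j$ and $c^j$ for the action of $H_j$ on $W_j$. The coordinates of $F(x)$ are the numbers $\varphi_j(x)$ and the coordinates of all the vectors $F^j(w_j(x))$. The latter vector is set to $0$ when $d_G(x,v_j)>r_j$. This map is well defined, invariant and semialgebraic.

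Split $t$ in the same way into numbers $t_j$ and vectors $t^j$. Given $x$, take the first $j$ with $\varphi_j(x)<t_j$. Such a $j$ exists because some $\varphi_j(x)$ is $0$, and it satisfies $d_G(x,v_j)<r_j$. Define
\[
c_t(x)=\sigma_j\big(c^j_{t^j}(w_j(x))\big)\in Gx.
\]
Suppose that every coordinate of $F(x)-t$ has modulus at least $\gamma$. If $d_G(x,x')<\gamma\min_jr_j/3$, then $x'$ selects the same $j$, and the stability bound follows from \eqref{eq:slice} and induction. For the remaining $x'\in S$, it follows from $\|c_t(x')-c_t(x)\|\leq2$.
\end{proof}

\begin{thm}\label{thm:group}
For every compact $G\subset O(V)$ and all $k_1,k_2$ with $k_1k_2\geq d=\dim(V/G)$, some scheme of type $(k_1,k_2)$ has finite distortion. If $d$ is even, $\ell\geq d$ is prime, and $G=\ZZ/\ell$ acts on $\CC^{d/2}$ by scalar multiplication by roots of unity, then $k_1k_2\geq d$ is also necessary.
\end{thm}

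\begin{proof}
We first find $d$ normalizations such that every point has a stable one. Take $F$ from Lemma \ref{lem:family}. On $S$, it factors semialgebraically through a separating family of invariant polynomials, and the image of $S$ under that family has dimension $d-1$. So the closure $Y$ of $F(S)$ is compact and semialgebraic, of dimension at most $d-1$.

For each sequence of indices $a_1,\ldots,a_d$, the set $\{(y_{a_1},\ldots,y_{a_d}):y\in Y\}$ is null in $\RR^d$. We can therefore choose $t^1,\ldots,t^d\in(0,1)^R$ so that $(t^1_{a_1},\ldots,t^d_{a_d})$ avoids this set for every such sequence. By compactness,
\[
\gamma=\min_{y\in Y}\ \max_i\ \min_a|y_a-t^i_a|>0.
\]
Hence there is a $D$ such that, at every point of $V$, at least one of the maps $c_i=c_{t^i}$ is $D$-stable.

Divide $c_1,\ldots,c_d$ into at most $k_1$ blocks of size at most $k_2$. For a query $p'$, choose a block that contains a map which is $D$-stable at $p'$. Let $C_2(p')$ consist of the values at $p'$ of all maps in that block. For a stored point $p$, define the defect
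\[
\Delta_i(p)=\sup_{y\in V}\big(\|c_i(y)-c_i(p)\|-D\,d_G(y,p)\big)\in[0,\infty].
\]
From each block choose a map of least defect, and let $C_1(p)$ consist of the values of these maps at $p$.

Let $\delta=d_G(p,p')$, and let $c_i$ be the stable map in the block chosen for $p'$. For every $y$,
\[
\|c_i(y)-c_i(p)\|\leq D\,d_G(y,p')+D\delta\leq D\,d_G(y,p)+2D\delta.
\]
So the map $c_{i'}$ that $p$ chose from this block has $\Delta_{i'}(p)\leq2D\delta$. Taking $y=p'$ gives $\|c_{i'}(p')-c_{i'}(p)\|\leq3D\delta$. The distortion is at most $3D$.

For the last assertion, suppose that $K=k_1k_2<d$ and that the distortion is $D<\infty$. Distinct points of an orbit in $S$ are at least $3\kappa$ apart, where $\kappa=|e(1/\ell)-1|/3$. Take $\eta<\kappa/(2D)$, a finite $\eta$-net in $S$, and weights $w_y$ as in \eqref{eq:w} with the minimum taken over $G$. Normalize the weights to have sum $1$. For $g\in G$ and $z\in S$, put
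\[
u_g(z)=\sum_yw_y(z)\,\mathbf 1\big[\dist(gz,C_1(y))<\kappa\big].
\]
Where $w_y(z)>0$, each point of $C_1(y)$ is within $2\eta$ of one point of $Gz$ and farther than $2\kappa$ from the others. So $u_g$ is continuous and $\sum_gu_g\leq k_1$. Also $u_g(hz)=u_{gh}(z)$.

The distortion bound gives $\sum_{g:\,gz\in C_2(z)}u_g(z)\geq1$, so $\max_gu_g(z)\geq1/k_2>k_1/(K+1)$. The vector with entries $(u_g(z)-k_1/(K+1))_+$ thus has between $1$ and $K$ nonzero entries. After normalization, it defines an equivariant map from $S^{d-1}$ to the $(K-1)$-skeleton of the simplex with vertex set $G$. The action on this skeleton is free, because $\ell$ is prime and $K<\ell$. Since $K-1\leq d-2$, this contradicts Dold's theorem.
\end{proof}

\section{Conclusion and Discussion}\label{sec:disc}

On a balanced patch space, multiple orientations repair the SIFT distance exactly when the product of the stored and queried list sizes reaches the number of angular modes. Any division of this product between storage and queries is possible. We close with the limitations of the results.

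First, we determined when the distortion can be finite, but not its best value. The constants in Theorems \ref{thm:main} and \ref{thm:group} come from compactness, and the polynomial in Corollary \ref{cor:explicit} is large. We do not know whether $O(q)$ orientations on $\mathcal P_q$ can give a distortion bounded independently of $q$.

Second, the lower bounds range over the whole patch space. The patches of one image, or those satisfying a margin assumption as in \cite{LMQW}, may need far fewer orientations. We have run no experiments and make no claim about denoising quality.

Third, two gaps in the count remain. When one rule serves for both storage and queries, the least list size on a balanced space lies between $\sqrt m$ and $2\lceil\sqrt m\rceil$. For an unbalanced action of $SO(2)$, the condition $k_1k_2\geq m$ is necessary. Applying Theorem \ref{thm:group} to $\CC^m$ and using \eqref{eq:cone} shows that $k_1k_2\geq2m-1$ is sufficient. The exact thresholds in these two settings are left open.

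\end{document}
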